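**Research article**

Claude

*Autonomous unpublished manuscript*

# The cost of approximating fixed points of uniformly Lipschitzian mappings near the threshold π/2

**Abstract:** Algorithms that use the powers $S^n$ of an operator usually require their Lipschitz constants to tend to $1$. We assume only that these constants are at most $k$ and that $S$ has a fixed point within distance $1$ of the initial point. For self-mappings of an infinite-dimensional Hilbert space, we count the evaluations of $S$ that a deterministic method needs, in the worst case, to find $x$ with $\|x-Sx\|\le\varepsilon$. For $1\le k<\pi/2$, this number is polynomially bounded in $1/\varepsilon$, and the optimal exponent lies between $c/(\pi/2-k)$ and $3/(\pi/2-k)$, where $c>0$ is an absolute constant. For $k\ge\pi/2$ and small $\varepsilon$, the number is at least $\exp(c\varepsilon^{-1/4})$. The upper bound comes from an orbit-smoothing algorithm that does not use $k$ and needs no asymptotic regularity. The lower bound comes from a construction that turns a function satisfying the Polyak–Łojasiewicz inequality into a uniformly Lipschitzian mapping with constant below $\pi/2$.

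**Keywords:** uniformly Lipschitzian mapping; asymptotically nonexpansive mapping; approximate fixed point; oracle complexity; Polyak–Łojasiewicz inequality

**Mathematics Subject Classification:** 47H09, 47H10, 47J25, 68Q17

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty and convex, and $S:C\to C$ is an operator with fixed-point set $\mathrm{Fix}(S)$. We write $\mathrm{Lip}(S^n)$ for the Lipschitz constant of $S^n$ and call $\|x-Sx\|$ the residual of $x$.

The constraint $x\in\mathrm{Fix}(S)$ is often studied under the hypothesis $\mathrm{Lip}(S^n)\le1+\varpi_n$ with $\varpi_n\to0$. In 2024, Ceng, Chen, Liou, and Yin [5] imposed such a constraint on a system of generalized equilibrium problems. The powers of $S$ enter their algorithms through the step
$$q_n=S^nx_n+\varepsilon_n(S^nx_n-S^nx_{n-1}).$$
Their viscosity parameters $\rho_n$ must satisfy $\varpi_n/\rho_n\to0$, and convergence is obtained provided that
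$$S^{n+1}x_n-S^nx_n\to0\quad\text{and}\quad x_{n+1}-x_n\to0.$$
This leaves a basic question about the fixed-point constraint itself. How expansive may the powers of $S$ remain if a small residual is to be guaranteed, with no hypothesis on the generated sequence, and what does their expansion cost?

The corresponding existence question was raised in 1973 by Goebel and Kirk [7]. One calls $S$ *uniformly $k$-Lipschitzian* if $\mathrm{Lip}(S^n)\le k$ for all $n\ge1$. In 1975, Lifshitz [11] obtained fixed points for $k<\sqrt2$. The sharp constant was found in 2026.

**Theorem 1.1.** *[12, 17] If $C$ is also bounded and closed, and $S$ is uniformly $k$-Lipschitzian with $k<\pi/2$, then $\mathrm{Fix}(S)\ne\emptyset$.*

Sharpness is shown by Baillon's mapping [1] of the unit ball of $\ell^2$,
$$x\mapsto\cos\big(\tfrac\pi2\|x\|\big)e_0+\frac{\sin(\frac\pi2\|x\|)}{\|x\|}\,Ux,\tag{1.1}$$
where $Ue_j=e_{j+1}$, $j\ge0$, is the shift.

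These results do not determine the cost of a small residual. The proofs of Theorem 1.1 use invariant means of infinite orbits. Moreover, small residuals are easy to find for (1.1): the vector $n^{-1/2}(e_0+\cdots+e_{n-1})$ has residual $\sqrt{2/n}$.

A *deterministic method* evaluates $S$ at arbitrary, adaptively chosen points and then returns a point. Let $H$ be infinite-dimensional and $x_0\in H$. Denote by $\mathcal N_k(\varepsilon)\le\infty$ the least number of evaluations with which such a method guarantees a residual at most $\varepsilon$ for every uniformly $k$-Lipschitzian $S:H\to H$ that has a fixed point within distance $1$ of $x_0$. By the results of Lieder [10] and Park and Ryu [14], $\mathcal N_1(\varepsilon)$ is of order $1/\varepsilon$.

The purpose of this article is to treat $k>1$. We prove that, with an absolute constant $c>0$ and for all sufficiently small $\varepsilon$ (depending on $k$),
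$$\varepsilon^{-c/(\pi/2-k)}\le\mathcal N_k(\varepsilon)\le\varepsilon^{-3/(\pi/2-k)}\qquad\text{if }1\le k<\pi/2,$$
$$\mathcal N_k(\varepsilon)\ge\exp(c\varepsilon^{-1/4})\qquad\text{if }k\ge\pi/2.$$
Thus, even when a fixed point is known to exist, the cost is polynomial exactly for $k<\pi/2$, and the exponent blows up like the reciprocal of the distance to this threshold.

## 2. Preliminaries

The letters $c$ and $M$ denote positive absolute constants that may change from line to line. Numbered constants are fixed. A differentiable function $g\ge0$ on a Hilbert space is called

- *$1$-smooth* if $\nabla g$ is $1$-Lipschitzian;
- *$\delta$-PL* (Polyak–Łojasiewicz) if $\|\nabla g\|^2\ge\delta g$ everywhere.

We use the following standard facts:

(a) If $g\ge0$ is $1$-smooth, then $g(\phi-t\nabla g(\phi))\le g(\phi)-\frac t2\|\nabla g(\phi)\|^2$ for $t\in[0,1]$. In particular, $\|\nabla g\|^2\le2g$.

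(b) [8] Let the vectors $x_\alpha$ and the numbers $w_\alpha$ depend continuously on $\alpha$ in a compact metric space. The subdifferential of $\psi\mapsto\max_\alpha(\langle\psi,x_\alpha\rangle-w_\alpha)$ is the closed convex hull of those $x_\alpha$ for which the maximum is attained.

The first lemma is the geometric idea behind Theorem 1.1.

**Lemma 2.1.** *(cf. [12]) If $\Gamma$ is an $\ell$-Lipschitzian curve on $[0,1]$ in a semi-inner-product space and $\Gamma(0)\perp\Gamma(1)$, then $\min_\lambda\|\Gamma(\lambda)\|\le2\ell/\pi$.*

*Proof.* If the minimum is $r>0$, then $\Gamma/\|\Gamma\|$ has length at most $\ell/r$. It joins orthogonal points of the unit sphere, so its length is at least $\pi/2$. □

The second lemma is a form of the regularization of Lasry and Lions.

**Lemma 2.2.** *(cf. [9]) Let $g_0=\|\cdot\|^2-2\Theta$ with $\Theta$ convex and continuous, and put*
$$g_1(\phi)=\max_\psi\,[g_0(\psi)-2\|\psi-\phi\|^2].$$
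*Then $\nabla g_1$ is $4$-Lipschitzian, and the maximizer $\psi$ satisfies*
$$g_0(\phi)\le g_1(\phi)\le g_0(\psi),\qquad\tfrac12\nabla g_1(\phi)\in\psi-\partial\Theta(\psi).$$

*Proof.* We have $g_1(\phi)=2\|\phi\|^2-2\min_\psi[\Theta(\psi)+\frac12\|\psi-2\phi\|^2]$. Hence $\psi=\mathrm{prox}_\Theta(2\phi)$, $2\phi-\psi\in\partial\Theta(\psi)$, and
$$\nabla g_1(\phi)=4(\psi-\phi)=2(2\,\mathrm{prox}_\Theta-I)(2\phi).$$
The operator $2\,\mathrm{prox}_\Theta-I$ is nonexpansive. The two inequalities follow from the definition of $g_1$. □

**Lemma 2.3.** *For $\vartheta\in(0,\pi/2)$, put*
$$\kappa=\frac\vartheta{\sin\vartheta},\qquad\mu=\frac\pi2-\kappa,\qquad P=\frac\pi2-\vartheta\sin\vartheta-\cos\vartheta,\qquad\varrho=\frac P{\mu\cos\vartheta}.$$
*Then:*

*(i) $\mu$ decreases from $\frac\pi2-1$ to $0$, and $\mu\tan\vartheta$ increases from $0$ to $1$ with positive derivative;*

*(ii) $2\varrho\mu\ge\cos\vartheta$ and $\varrho(2\kappa-\varrho)\ge1+\frac1{24}\sin^2\vartheta$.*

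*Proof.* Let $a=\cos\vartheta$ and $d\nu_a=dt/(a+\cosh t)$ on $(0,\infty)$. The classical formula $\kappa=\int d\nu_a$, together with $\int_0^\infty\operatorname{sech}t\,dt=\frac\pi2$ and $\int_0^\infty\operatorname{sech}^2t\,dt=1$, gives
$$\frac\mu a=\int\operatorname{sech}t\,d\nu_a,\qquad\frac P{a^2}=\kappa+\frac{\mu/a-1}a=\int\tanh^2t\,d\nu_a.$$
Assertion (i) follows, since $\mu\tan\vartheta=(\mu/a)\sin\vartheta$.

At $a=1$, both integrals equal $\frac\pi2-1>\frac12$. Since $\nu_1\le\nu_a\le\frac2{1+a}\nu_1$, we get $2\varrho\mu=2P/a\ge a$ and $\frac{1+a}2\le\varrho\le\frac2{1+a}$. Hence $\varrho+\varrho^{-1}\le2+\frac{1-a}2$.

As a function of $a$, $\kappa$ is convex, with value $1$ and derivative $-\frac13$ at $a=1$. So $2\kappa\ge2+\frac23(1-a)$, and
$$\varrho(2\kappa-\varrho)-1=\varrho\,(2\kappa-\varrho-\varrho^{-1})\ge\frac{1-a}{12}\ge\frac{\sin^2\vartheta}{24}.\qquad\square$$

## 3. Algorithm and complexity theorems

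Fix an integer $m\ge1$, and set $\Lambda=1+\frac\pi2$ and $n=\lceil m^2\Lambda^m\rceil$. For a string $X=(X_0,\dots,X_n)\in H^{n+1}$ and $t>0$, define
$$|X|_0^2=\frac{\|X_0\|^2+\|X_n\|^2}m+\frac1n\sum_{s=1}^{n-1}\|X_s\|^2,\qquad|X|_1^2=\frac1n\sum_{s=0}^{n-1}\|X_{s+1}-X_s\|^2,$$
$$K_t(X)^2=\min_{Y\in H^{n+1}}\big(|X-Y|_0^2+t^2|Y|_1^2\big).\tag{3.1}$$
This is a quadratic $K$-functional [2]. It is a seminorm induced by a semi-inner product.

The minimizer $Y$ is unique and solves a tridiagonal linear system with scalar coefficients. Its entries lie in the convex hull of $X_0,\dots,X_n$, because projecting them onto that hull increases neither term in (3.1). We write $\mathcal O(x)=(x,Sx,\dots,S^nx)$.

**Algorithm 3.1.** *Let $x_0\in C$. For $j=0,\dots,m-1$, put $t=\Lambda^{m-j}$ and obtain $x_{j+1}$ from $x_j$ as follows.*

***Step 1.*** *Set $X=\mathcal O(x_j)$ and compute the minimizer $Y$ in (3.1).*

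***Step 2.*** *For $0\le s<n$ and $\lambda\in\{0,\frac1m,\dots,1\}$, compute $\mathcal O(z_{s,\lambda})$, where*
$$z_{s,\lambda}=S^{2n-s}\big((1-\lambda)X_s+\lambda Y_s\big).$$

***Step 3.*** *Let $x_{j+1}$ be a point $z_{s,\lambda}$ with the smallest value of $K_{t/\Lambda}(\mathcal O(z_{s,\lambda}))$.*

*After the last round, return a point $\hat x$ with the smallest residual among $x_m,Sx_m,\dots,S^{n-1}x_m$.*

**Lemma 3.1.** *Assume that $\mathrm{Lip}(S^i)\le k$ for $n\le i\le3n$, and put $q=2k/\pi$. Then, in each round,*
$$K_{t/\Lambda}(\mathcal O(x_{j+1}))\le e^{4/m}q\,K_t(\mathcal O(x_j)).$$

*Proof.* Put $a=|X-Y|_0$ and $v=|Y|_1+\sqrt{2m}\,a/n$. Since $t\sqrt{2m}/n\le2/m$,
$$(a^2+t^2v^2)^{1/2}\le e^{2/m}K_t(X).\tag{3.2}$$
Define $\Phi_\lambda(s)=\mathcal O(z_{s,\lambda})$ for all $0\le s\le n$ and $\lambda\in[0,1]$. The string $\Phi_0(s)=\mathcal O(S^{2n}x_j)$ does not depend on $s$.

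**Step 1.** We show that $\Psi=\frac1n\sum_{s=0}^{n-1}\Phi_1(s)$ varies slowly. For $0\le i<n$,
$$\Psi_{i+1}-\Psi_i=\frac1n\sum_{s=0}^{n-1}\big(S^{2n-s+i}Y_{s+1}-S^{2n-s+i}Y_s\big)+\frac1n\big(S^{2n+i+1}Y_0-S^{n+i+1}Y_n\big).$$
Because $S^{2n+i+1}X_0=S^{n+i+1}X_n$, the last bracket has norm at most
$$k(\|X_0-Y_0\|+\|X_n-Y_n\|)\le k\sqrt{2m}\,a.$$
Therefore,
$$|\Psi|_1\le kv.\tag{3.3}$$

**Step 2.** Let $r=t/\sqrt\Lambda$. Give the families of strings $(Z(s))_{0\le s<n}$ the seminorm $(\frac1n\sum_sK_r(Z(s))^2)^{1/2}$, and consider the curve
$$\Gamma(\lambda)=\big(\Phi_\lambda(s)-\lambda\Psi\big)_{0\le s<n}.$$
Its endpoints are orthogonal, because $\Gamma(0)$ is constant in $s$ and $\Gamma(1)$ has mean zero in $s$.

The weights in $|\cdot|_0^2$ have sum at most $1+2/m$. By (3.1) and (3.3),
$$\begin{aligned}K_r\big(\Phi_\lambda(s)-\Phi_{\lambda'}(s)-(\lambda-\lambda')\Psi\big)^2&\le|\Phi_\lambda(s)-\Phi_{\lambda'}(s)|_0^2+r^2(\lambda-\lambda')^2|\Psi|_1^2\\&\le e^{2/m}k^2(\lambda-\lambda')^2\big(\|X_s-Y_s\|^2+r^2v^2\big).\end{aligned}$$
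Averaging over $s$ shows that $\Gamma$ is $\ell$-Lipschitzian with $\ell=e^{1/m}k(a^2+r^2v^2)^{1/2}$. By Lemma 2.1, its seminorm is at most $(\frac2\pi+\frac1{2m})\ell\le\frac2\pi e^{1/m}\ell$ at some grid point $\lambda$. Hence there are an index $s<n$ and a string $Z$ such that
$$|\Phi_\lambda(s)-\lambda\Psi-Z|_0^2+r^2|Z|_1^2\le e^{4/m}q^2(a^2+r^2v^2).\tag{3.4}$$

**Step 3.** The inequality $(b+b')^2\le\Lambda b^2+\frac\Lambda{\Lambda-1}b'^2$ and (3.3) give
$$\frac{t^2}{\Lambda^2}|Z+\lambda\Psi|_1^2\le r^2|Z|_1^2+\frac2\pi r^2k^2v^2=r^2|Z|_1^2+\frac\pi2q^2r^2v^2.$$
Use $Z+\lambda\Psi$ as a competitor in (3.1). By (3.4),
$$K_{t/\Lambda}(\Phi_\lambda(s))^2\le e^{4/m}q^2(a^2+\Lambda r^2v^2)=e^{4/m}q^2(a^2+t^2v^2).$$
The conclusion follows from (3.2) and the choice of $x_{j+1}$. □

**Theorem 3.1.** *Assume that $\mathrm{Lip}(S^i)\le k$ for $n\le i\le3n$, and put $D=\max_{s\le n}\|S^sx_0-x_0\|$. Algorithm 3.1 uses at most $7m^2n^2=O(m^6\Lambda^{2m})$ evaluations of $S$, and*
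$$\|\hat x-S\hat x\|\le212\,D\,(2k/\pi)^m.$$

*Proof.* The number of evaluations is at most $n+3m(m+1)n^2$. Taking $Y$ constant and equal to $x_0$ in (3.1) gives $K_{\Lambda^m}(\mathcal O(x_0))\le\sqrt3D$. By Lemma 3.1,
$$K_1(\mathcal O(x_m))\le\sqrt3\,e^4D(2k/\pi)^m.$$
Every string satisfies $|Z|_1\le2|Z|_0$. Thus $|X|_1\le2|X-Y|_0+|Y|_1$ for all $Y$, and so $|X|_1\le\sqrt5K_1(X)$. Finally, $\|\hat x-S\hat x\|\le|\mathcal O(x_m)|_1$ and $\sqrt{15}\,e^4<212$. □

For $1\le k<\pi/2$, we have $\log\frac\pi{2k}\ge\frac2\pi(\frac\pi2-k)$ and $\pi\log\Lambda<3$. Therefore,
$$\frac{2\log\Lambda}{\log(\pi/2k)}<\frac3{\pi/2-k}.\tag{3.5}$$

**Corollary 3.1.** *Suppose that $\limsup_{i\to\infty}\mathrm{Lip}(S^i)\le k$, where $1\le k<\pi/2$, and that the orbit of $x_0$ is bounded. Running Algorithm 3.1 for $m=1,2,\dots$ produces a residual at most $\varepsilon$ after $O(\varepsilon^{-3/(\pi/2-k)})$ evaluations. The implied constant may depend on $S$, $k$, and $x_0$.*

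*Proof.* For large $m$, apply Theorem 3.1 with a constant slightly larger than $k$, and use the strict inequality in (3.5). □

The next theorem shows that no deterministic method improves the order of this exponent. It is proved in Section 4.

**Theorem 3.2.** *There are absolute constants $c,M>0$ with the following property. Let $H$ be infinite-dimensional, $x_0\in H$, $1\le k<\pi/2$, and $N\ge1$. For every deterministic method that makes at most $N$ evaluations, there is a uniformly $k$-Lipschitzian $S:H\to H$, with a fixed point within distance $1$ of $x_0$, for which the output $\hat x$ satisfies*
$$\|\hat x-S\hat x\|\ge c\,(\pi/2-k)^4\,N^{-M(\pi/2-k)}.$$

Together, these theorems give the main result.

**Theorem 3.3.** *Let $H$ be infinite-dimensional. There is an absolute constant $c>0$ such that:*

*(i) for $1\le k<\pi/2$,*
$$\frac c{\pi/2-k}\le\liminf_{\varepsilon\to0}\frac{\log\mathcal N_k(\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\log\mathcal N_k(\varepsilon)}{\log(1/\varepsilon)}<\frac3{\pi/2-k};$$

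*(ii) for $k\ge\pi/2$ and all sufficiently small $\varepsilon$, $\mathcal N_k(\varepsilon)\ge\exp(c\varepsilon^{-1/4})$.*

*Proof.* A fixed point within distance $1$ of $x_0$ gives $D\le k+1$. So (i) follows from Theorem 3.1, (3.5), and Theorem 3.2.

For (ii), let $N\ge3$ and apply Theorem 3.2 with $\frac\pi2-\frac1{2\log N}$ in place of $k$. Every method with $N$ evaluations then has worst-case residual at least $c(\log N)^{-4}$. □

**Remark 3.1.** These results relate to earlier work as follows.

(i) For the fixed-point constraint in [5], Corollary 3.1 replaces $\varpi_n/\rho_n\to0$ by $\limsup\varpi_n<\frac\pi2-1$ and assumes nothing about the generated sequence. It bounds the residual of this constraint only. It asserts neither strong convergence nor a solution of the full hierarchical problem in [5].

(ii) The factor $2k/\pi$ is the one found by Ma [12]. The new point in Lemma 3.1 is that subtracting the slowly varying string $\Psi$ produces exact orthogonality for finite orbits. Each gain of $2k/\pi$ then costs only the fixed factor $\Lambda$ in the time scale.

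(iii) The bounds in [10, 14] concern nonexpansive mappings. Bravo, Cominetti, and Lee [3] also treat expansive mappings, but assume a bound on $\mathrm{Lip}(S)$ alone, under which the residual need not be made arbitrarily small. We know of no earlier determination of the order of the complexity exponent for uniformly Lipschitzian mappings.

## 4. Examples

In this section, we construct the mappings needed for Theorem 3.2. The first lemma converts a PL function $g$ into a mapping whose residual can be small only where $g$ is small. Its formula extends (1.1) from a hemisphere to the upper boundary of a union of balls, a surface known in hyperbolic geometry as a dome [6].

**Lemma 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $E$ be a Hilbert space and $0<\delta\le1$. Let $g:E\to[0,\infty)$ be $1$-smooth and $\delta$-PL, and let $V$ be an isometry of $E$ with $g\circ V=g$. Then there is a self-mapping $T$ of $E\oplus\ell^2$ such that:*

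*(i) $T$ is uniformly $(\frac\pi2-c_0\delta)$-Lipschitzian;*

*(ii) $T(\phi,0)=(V\phi,0)$ whenever $g(\phi)=0$, and every $(\phi,w)$ in the range of $T$ satisfies*
$$T(\phi,w)=(V\phi,Uw),\qquad\sqrt{g(\phi)}\le M\delta^{-3}\|w-Uw\|;$$

*(iii) the $E$-component of $Tx$ is $V\tilde\phi$, where $\tilde\phi$ is fixed by every orthogonal transformation of $E$ that preserves $g$ and fixes the $E$-component of $x$.*

*Proof.* Let $\eta\in(0,\frac1{10}]$ be an absolute constant to be chosen in Step 4. Until then, $c$ and $M$ do not depend on $\eta$. Put
$$\rho=1-\eta^4\delta^3,\qquad L=\sqrt\rho\,(I-U)(I-\rho U)^{-1}.$$
The identity $\|(I-\rho U)w\|^2=(1-\rho)^2\|w\|^2+\rho\|(I-U)w\|^2$ gives $\|L\|\le1$. Also, $L$ commutes with $U$, and $Le_0=\sqrt\rho\,e_0-Uv$ with $\|v\|^2\le1-\rho$. Hence, for $h\ge0$,
$$\|LUw\|=\|Lw\|\le\frac{\|w-Uw\|}{1-\rho},\qquad\|L(Uw+he_0)\|^2\ge\|Lw\|^2+\rho h^2-2\eta^2\delta^{3/2}h\|Lw\|.\tag{4.1}$$

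For $y=(\phi,w)$, define
$$F(y)=g(\phi)-\|Lw\|^2,\qquad\xi(y)=-\tfrac12\nabla F(y)=\big(-\tfrac12\nabla g(\phi),\,L^*Lw\big).$$
The mapping $\xi$ is nonexpansive, and it does not vanish where $F>0$. The closed set $\Omega=\{F\le0\}$ is invariant under $V\oplus U$. We set $T=V\oplus U$ on $\Omega$ and now extend $T$.

**Step 1.** We attach a point $y$ and a height $h$ to each $x\notin\Omega$.

For $0<b<\frac12$, let $y_b$ be the unique solution of $y=x+b\,\xi(y)$. It differs from $x$, is locally Lipschitzian in $(x,b)$, and minimizes the strongly convex function $bF+\|\cdot-x\|^2$. Comparing two values of $b$ shows that $F(y_b)$ is nonincreasing and $\|y_b-x\|$ is nondecreasing in $b$.

Take $b=\frac2\pi\mu(\vartheta)$, with $\mu$ as in Lemma 2.3, and consider
$$\vartheta\mapsto F(y_b)-\frac{\|y_b-x\|^2}{(b\tan\vartheta)^2}.$$
By Lemma 2.3(i), this function increases from $-\infty$ to $F(x)>0$. Its difference quotients are bounded away from zero, locally uniformly in $(x,\vartheta)$. It therefore has a unique zero $\vartheta$, which is locally Lipschitzian in $x$.

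At this zero, put $y=(\phi,w)=y_b$ and $h=\sqrt{F(y)}>0$. There are $r>0$ and a unit vector $u$ with
$$\xi(y)=r\sin\vartheta\,u,\qquad h=r\cos\vartheta.$$
Moreover, $\|y-x\|\le h\le\sqrt{F(x)}$.

From now on, $g$ and $\nabla g$ are evaluated at $\phi$. By (a),
$$r^2\le\tfrac14\|\nabla g\|^2+\|Lw\|^2+h^2\le\tfrac32g.$$
Let $u_E$ be the $E$-component of $u$. The PL inequality yields
$$\sin\vartheta\,\|u_E\|=\frac{\|\nabla g\|}{2r}\ge\sqrt{\delta/6},\qquad\omega:=\frac{\sqrt\delta\,h}{\|\nabla g\|}\le\frac h{\sqrt g}\le\min\{1,2\cos\vartheta\}.\tag{4.2}$$

**Step 2.** We estimate the derivative of $x\mapsto(y,h)$.

Let $x$ move along a segment outside $\Omega$. All the quantities above are locally Lipschitzian in the parameter, and primes denote their almost everywhere derivatives.

Put $z=y-\xi(y)=(\phi+\frac12\nabla g,\ w-L^*Lw)$. Then
$$\langle z',y'\rangle\ge\tfrac12\|\phi'\|^2,\qquad\tfrac\pi2x=\tfrac\pi2z+r\vartheta u.$$
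Write $y'=A\cos\vartheta\,u+B$ and $z'=\tilde Au+\tilde B$ with $B,\tilde B\perp u$. Differentiating $h^2=F(y)$ gives $h'=-A\sin\vartheta$, so that
$$Z^2:=\|y'\|^2+h'^2=A^2+\|B\|^2.$$
Differentiating $r\sin\vartheta\,u=y-z$ and $r\cos\vartheta=h$ gives
$$r'=-\tilde A\sin\vartheta,\qquad r\vartheta'=A-\tilde A\cos\vartheta,\qquad r\sin\vartheta\,u'=B-\tilde B.$$
In the notation of Lemma 2.3, it follows that
$$\tfrac\pi2x'=(A+P\tilde A)u+\kappa B+\mu\tilde B.$$
Observe that
$$(A+P\tilde A)^2\ge A^2+2\varrho\mu A\tilde A\cos\vartheta,\qquad\|\kappa B+\mu\tilde B\|^2\ge2\varrho\langle B,\kappa B+\mu\tilde B\rangle-\varrho^2\|B\|^2.$$
Adding these inequalities and using Lemma 2.3(ii), we obtain
$$\begin{aligned}\tfrac{\pi^2}4\|x'\|^2&\ge A^2+\varrho(2\kappa-\varrho)\|B\|^2+2\varrho\mu\langle z',y'\rangle\\&\ge Z^2+\tfrac1{24}\sin^2\vartheta\,\|B\|^2+\tfrac12\cos\vartheta\,\|\phi'\|^2.\end{aligned}\tag{4.3}$$

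**Step 3.** For $x\notin\Omega$, define
$$p=(6\eta\omega^2+4\eta^2\sqrt\delta\,\omega)\nabla g,\qquad Tx=\big(V(\phi-p),\ Uw+(1-\eta\delta)he_0\big).$$
The coefficient of $\nabla g$ in $p$ is at most $1$. By (a), the PL inequality, (4.1), and $\|Lw\|^2=g-h^2$,
$$g(\phi-p)\le g-3\eta\delta h^2-2\eta^2\delta^{3/2}h\sqrt g\le\|L(Uw+(1-\eta\delta)he_0)\|^2.$$
Thus $Tx\in\Omega$. Also $\|p\|\le h$, so $\|Tx-(V\oplus U)x\|\le3\sqrt{F(x)}$. Hence $T$ is continuous on the whole space.

**Step 4.** We bound the Lipschitz constant of $T$.

Write $p=6\eta\delta h^2\nabla g/\|\nabla g\|^2+4\eta^2\delta h\nabla g/\|\nabla g\|$. Since $\|(\nabla g)'\|\le\|\phi'\|$,
$$\|p'\|\le10\eta\omega\|\phi'\|+(12\eta\sqrt\delta\,\omega+4\eta^2\delta)|h'|.$$
We have $|h'|,\|\phi'\|\le Z$. For small $\eta$, Young's inequality and (4.2) give
$$2\|p'\|\|\phi'\|+\|p'\|^2\le\tfrac18\omega\|\phi'\|^2+M\eta^2\delta Z^2\le\tfrac14\cos\vartheta\,\|\phi'\|^2+M\eta^2\delta Z^2.$$
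Consequently,
$$\|(Tx)'\|^2\le Z^2-\eta\delta A^2\sin^2\vartheta+\tfrac14\cos\vartheta\,\|\phi'\|^2+M\eta^2\delta Z^2.\tag{4.4}$$
Subtracting (4.4) from (4.3) yields $\frac{\pi^2}4\|x'\|^2-\|(Tx)'\|^2\ge Q-M\eta^2\delta Z^2$, where
$$Q=\eta\delta A^2\sin^2\vartheta+\tfrac1{24}\sin^2\vartheta\,\|B\|^2+\tfrac14\cos\vartheta\,\|\phi'\|^2.$$

We claim that $Q\ge c\eta\delta Z^2$. By (4.2), $Q\ge c\delta\|B\|^2$. If $\vartheta\ge\pi/4$, then $Q\ge\frac12\eta\delta A^2$. If $\vartheta<\pi/4$, then the $E$-component of $y'=A\cos\vartheta\,u+B$ and (4.2) give
$$\sqrt{\delta/6}\,|A|\cos\vartheta\le\|\phi'\|+\sin\vartheta\,\|B\|,$$
so $Q\ge c\delta A^2$. This proves the claim.

Now fix $\eta$ so small that $M\eta^2\le\frac12c\eta$ and that (4.4) implies $\|(Tx)'\|^2\le2Z^2$. Then
$$\|(Tx)'\|\le(\tfrac\pi2-c_0\delta)\|x'\|$$
for an absolute constant $c_0\in(0,\frac12]$.

If a segment meets $\Omega$, split it at its first and last points in $\Omega$. The distance between these two points is preserved by $T$, and the derivative bound applies to the outer pieces. Hence $\mathrm{Lip}(T)\le\frac\pi2-c_0\delta$.

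Since $T$ maps into $\Omega$, we have $T^i=(V\oplus U)^{i-1}T$, which proves (i). Assertion (ii) follows from (4.1) and the definition of $\Omega$. By uniqueness, the constructions of $y$ and $p$ commute with the orthogonal transformations of $E$ that preserve $g$, which proves (iii). □

Next, we construct a PL function whose near-minimizers encode a point of $\mathbf R^d$ with very high precision. We use Schoenberg's Gaussian embedding [15]. The coupling of consecutive levels follows the idea of the chain functions in [4, 18].

Let $d\ge1$, $1\le J\le\infty$, $0<\tau\le\frac14$, and $\beta_j=(1-\tau)^j$. For $s\in\mathbf R^d$, let $f_j(s)\in L^2(\mathbf R^d)$ be the function $\exp(-2\cdot4^j\|\cdot-s\|^2)$ divided by its norm. Then
$$\langle f_j(s),f_j(s')\rangle=e^{-4^j\|s-s'\|^2},\qquad\|D^2f_j(s)[h,h]\|=\sqrt{12}\;4^j\|h\|^2.\tag{4.5}$$
Put $E=\mathbf R^d\oplus\bigoplus_{j=1}^JL^2(\mathbf R^d)$ and
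$$x(s,a)=\big(s,\ a_1f_1(s),\ a_2f_2(s),\dots\big),\qquad a\in\prod_{j=1}^J[0,\beta_j].$$
Every isometry $\gamma$ of $\mathbf R^d$ acts isometrically on $E$, by $f\mapsto f\circ\gamma^{-1}$ on each $L^2$ summand. This action satisfies $\gamma x(s,a)=x(\gamma s,a)$.

**Lemma 4.2.** *There is an absolute constant $c_1\in(0,1]$ such that, for all $d$, $J$, and $\tau$ as above, there is a $1$-smooth function $g:E\to[0,\infty)$, invariant under all isometries of $\mathbf R^d$, with these properties:*

*(i) $g$ is $c_1\tau$-PL;*

*(ii) the zeros of $g$ are exactly the points $x(s,\beta)$, $s\in\mathbf R^d$;*

*(iii) if $J<\infty$ and $g(\phi)\le c_1\beta_J^2$, then there is $s\in\mathbf R^d$ such that, for every isometry $\gamma$,*
$$\|\gamma\phi-\phi\|\le\beta_J/4\quad\Longrightarrow\quad\|\gamma s-s\|\le2^{-J}.$$

*Proof.* Let $\epsilon,\theta\in(0,\frac14]$ be absolute constants to be chosen in Step 3. Until then, $M$ does not depend on them. Put $a_0=1$, and $a_{J+1}=0$ if $J<\infty$. Define
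$$W(a)=\theta\sum_{j=1}^J(\beta_{j-1}\beta_j-a_{j-1}a_j),\qquad g_0(\psi)=\min_{s,a}\big[W(a)+\|\psi-x(s,a)\|^2\big].\tag{4.6}$$
For $\psi$ in a bounded set, the minimization can be restricted to a compact set of pairs $(s,a)$.

Fix $\psi$. Let $(s,a)$ be a random minimizer in (4.6) that takes finitely many values. Write $x=x(s,a)=(x_0,x_1,\dots)$ and $f_j=f_j(s)$, and put
$$\bar x=\mathbb Ex,\quad\bar a=\mathbb Ea,\quad\zeta=\psi-\bar x,\quad v_j=\mathbb E\|x_j-\bar x_j\|^2,\quad v=\sum_{j\ge0}v_j,\quad\alpha_j^2=\mathbb Ea_j^2.$$
The main task is to prove
$$v\le M\|\zeta\|^2.\tag{4.7}$$

Let $s'$ be an independent copy of $s$. For $j\ge1$, put
$$\Delta_j=\mathbb E\|f_j-\mathbb Ef_j\|^2=\mathbb E\big(1-e^{-4^j\|s-s'\|^2}\big).$$
Then $\Delta_j\le\Delta_{j+1}\le4\Delta_j$ and $\Delta_1\le8v_0$. Since $a_j=\|x_j\|$ and $\bar a_jf_j=x_j-(a_j-\bar a_j)f_j$,
$$\operatorname{Var}a_j\le v_j,\qquad\bar a_j^2\Delta_j\le4v_j,\qquad\alpha_j^2\Delta_j\le5v_j.\tag{4.8}$$
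Let $l$ be the number of indices $j\ge1$ with $\Delta_j\le\epsilon$.

**Step 1.** We find $\hat s$ such that $\hat x=x(\hat s,\bar a)$ satisfies
$$\|\hat x_j-\bar x_j\|^2\le M\epsilon v_j\qquad(0\le j\le l).\tag{4.9}$$
If $l=0$, take $\hat s=\mathbb Es$.

If $1\le l<\infty$, then $\mathbb E(1-e^{-4^l\|s-\sigma\|^2})\le\epsilon$ for some $\sigma\in\mathbf R^d$. So the event $I=\{\|s-\sigma\|\le2^{-l}\}$ has probability at least $1-2\epsilon$. If $l=\infty$, then $\mathbb P(s\ne s')\le\epsilon$, and we take an event $I=\{s=\sigma\}$ of probability at least $1-\epsilon$. In both cases, put $\hat s=\mathbb E[s\,|\,I]$.

By the Cauchy–Schwarz inequality, every random vector $Y$ satisfies
$$\|\mathbb E[Y|I]-\mathbb EY\|^2\le8\epsilon\,\mathbb E\|Y-\mathbb EY\|^2.\tag{4.10}$$
This proves (4.9) for $j=0$.

Let $1\le j\le l$. When $I$ holds for both $s$ and $s'$, the number $t=4^j\|s-s'\|^2$ is at most $4$, so $t\le5(1-e^{-t})$. Taylor's formula at $\hat s$ and (4.5) give
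$$\|\mathbb E[f_j|I]-f_j(\hat s)\|\le\sqrt3\;4^j\,\mathbb E\big[\|s-\hat s\|^2\,\big|\,I\big]\le M\Delta_j.$$
With (4.10) and $\Delta_j\le\epsilon$, this yields $\|\mathbb Ef_j-f_j(\hat s)\|^2\le M\epsilon\Delta_j$. Now (4.9) follows from (4.8) and the identity
$$\bar x_j-\hat x_j=\mathbb E\big[(a_j-\bar a_j)(f_j-\mathbb Ef_j)\big]+\bar a_j\big(\mathbb Ef_j-f_j(\hat s)\big).$$

**Step 2.** Suppose that $l<J$. We estimate the levels $j>l$.

Replacing $a_j$ by $(1-t)a_j$ cannot lower the value in (4.6). Differentiation at $t=0$ gives
$$\theta a_j(a_{j-1}+a_{j+1})+2\langle\psi_j-x_j,x_j\rangle\ge0.$$
Since $\mathbb E\langle\psi_j-x_j,x_j\rangle=\langle\zeta_j,\bar x_j\rangle-v_j$, we get
$$v_j\le\|\zeta_j\|\alpha_j+\tfrac\theta2\alpha_j(\alpha_{j-1}+\alpha_{j+1}).\tag{4.11}$$
For all $j\ge l$, we have $\alpha_j^2\le20v_j/\epsilon$. For $j\ge1$, this follows from (4.8) and $\Delta_j>\epsilon/4$. For $j=l=0$, it follows from $8v_0\ge\Delta_1>\epsilon$.

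Also, $\|\hat x_j-\bar x_j\|\le2\alpha_j$ for $j\ge1$. Summing (4.11), we obtain
$$\sum_{j>l}\|\hat x_j-\bar x_j\|^2\le\frac{80}\epsilon\sum_{j>l}v_j\le\frac M{\epsilon^2}\big(\|\zeta\|\sqrt v+\theta v\big).\tag{4.12}$$

**Step 3.** Fix first $\epsilon$ and then $\theta$ so small that (4.9), (4.12), and Young's inequality give
$$\|\hat x-\bar x\|^2\le v/8+M\|\zeta\|^2.$$
By (4.8), $W(\bar a)-\mathbb EW(a)=\theta\sum_j\operatorname{Cov}(a_{j-1},a_j)\le\theta v$. Using $(\hat s,\bar a)$ as a competitor in (4.6), we find
$$\mathbb EW(a)+\|\zeta\|^2+v=g_0(\psi)\le\mathbb EW(a)+\theta v+2\|\zeta\|^2+2\|\hat x-\bar x\|^2.$$
This proves (4.7).

**Step 4.** Consider a minimizer with $W(a)>0$, and let $j$ be the first index with $a_j<\beta_j$. Then $W(a)\le\theta\beta_{j-1}^2/\tau$. Increasing $a_j$ cannot lower the value in (4.6), so $\theta\beta_{j-1}\le2\|\psi-x\|$. Thus every minimizer satisfies $W(a)\le4\|\psi-x\|^2/(\theta\tau)$. By (4.7),
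$$g_0(\psi)\le\Big(1+\frac4{\theta\tau}\Big)(\|\zeta\|^2+v)\le\frac M\tau\|\psi-\bar x\|^2.\tag{4.13}$$

The function $\Theta=\frac12(\|\cdot\|^2-g_0)$ is a maximum of affine functions with gradients $x(s,a)$. By (b), inequality (4.13) holds for every $\bar x\in\partial\Theta(\psi)$.

Take $g=g_1/4$, with $g_1$ as in Lemma 2.2. Then $g$ is invariant and $1$-smooth, $g_0\le4g$, and (i) holds if $c_1$ is small. We may assume that $4c_1\le\min\{\theta/2,1/64\}$.

The bound $g_0\le\|\cdot-x(s,\beta)\|^2$ gives $g(x(s,\beta))=0$. Conversely, $g(\phi)=0$ implies $g_0(\phi)=0$, and $W$ vanishes only at $\beta$. This proves (ii).

For (iii), let $(s,a)$ be a minimizer in (4.6) at $\phi$. Then $\|\phi-x(s,a)\|\le\beta_J/8$. Moreover,
$$\theta\beta_{J-1}(\beta_J-a_J)\le W(a)\le\theta\beta_J^2/2,$$
so $a_J\ge\beta_J/2$. If $\|\gamma\phi-\phi\|\le\beta_J/4$, then $a_J\|f_J(\gamma s)-f_J(s)\|\le\beta_J/2$. Hence $\|f_J(\gamma s)-f_J(s)\|\le1$, and (4.5) gives $\|\gamma s-s\|\le2^{-J}$. □

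*Proof of Theorem 3.2.* We may assume that $x_0=0$. Put $d=N+2$ and $\tau=(\frac\pi2-k)/(c_0c_1)$. Let $R_i$ change the sign of the $i$th coordinate of $\mathbf R^d$. As in [14], consider the isometry
$$\gamma(s_1,\dots,s_d)=\big(2/\sqrt d-s_d,\ s_1,\dots,s_{d-1}\big).$$
It fixes the unit vector $s^*=(1,\dots,1)/\sqrt d$, and $\gamma R_i=R_{i+1}\gamma$ for $i<d$. Summing the coordinates of $\gamma s-s$ gives
$$2/\sqrt d\le\sqrt d\,\|\gamma s-s\|+\|R_ds-s\|.\tag{4.14}$$

**Step 1.** We construct a separable Hilbert space $\mathcal K$, closed subspaces $\mathcal K_0\subset\cdots\subset\mathcal K_d=\mathcal K$, and a uniformly $k$-Lipschitzian $T:\mathcal K\to\mathcal K$ with a fixed point of norm at most $1$, such that
$$T(\mathcal K_i)\subset\mathcal K_{i+1}\quad(i<d),\qquad\|x-Tx\|\ge c\tau^4N^{-4\tau}\quad(x\in\mathcal K_N).\tag{4.15}$$

If $\tau>\frac14$, take $\mathcal K=\mathbf R^d$, $\mathcal K_i=\mathbf R^i\times\{0\}$, and $T=\gamma$. By (4.14), the residual on $\mathcal K_N$ is at least $2/d$. This suffices, because $\tau$ is bounded by an absolute constant.

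Let $\tau\le\frac14$, and take the least $J$ with $2^J>d$. Then $2^J\le6N$, so
$$\beta_J\ge4^{-\tau J}\ge(6N)^{-2\tau}.$$
Take $g$ from Lemma 4.2, and take $T$ from Lemma 4.1 with $V=\gamma$ and $\delta=c_1\tau$. This mapping is uniformly $k$-Lipschitzian. Put
$$\mathcal K_i=\{\phi\in E:\ R_j\phi=\phi\text{ for all }i<j\le d\}\oplus\ell^2.$$
Lemma 4.1(iii) and $\gamma R_j=R_{j+1}\gamma$ give $T(\mathcal K_i)\subset\mathcal K_{i+1}$.

Let $x\in\mathcal K_N$ have residual $\varepsilon$, and write $Tx=(\phi,w)$. Then $Tx\in\mathcal K_{d-1}$, and $Tx$ has residual at most $2\varepsilon$. By Lemma 4.1(ii),
$$R_d\phi=\phi,\qquad\|\gamma\phi-\phi\|\le2\varepsilon,\qquad\sqrt{g(\phi)}\le M\tau^{-3}\varepsilon.$$
Suppose that $\varepsilon\le c\tau^3\beta_J$ with $c$ small. Lemma 4.2(iii) then provides $s$ with $\|\gamma s-s\|\le2^{-J}$ and $\|R_ds-s\|\le2^{-J}$. By (4.14), $2^J\le d$, a contradiction. Hence the residual on $\mathcal K_N$ is at least $c\tau^3N^{-2\tau}$.

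The point $(x(s^*,\beta),0)$ is fixed by $T$, and its norm is at most $\lambda:=\tau^{-1/2}$. Replacing $T$ by $x\mapsto\lambda^{-1}T(\lambda x)$ gives (4.15) and a fixed point of norm at most $1$.

**Step 2.** We hide $T$ in $H$ by the resisting-oracle argument of [13].

Choose mutually orthogonal infinite-dimensional closed subspaces $H_0,\dots,H_d$ of $H$. Let $y_1,\dots,y_N$ be the successive queries, and let $y_{N+1}=y_{N+2}=\hat x$ be the output. We build a linear isometry $\iota:\mathcal K\to H$ while the method runs.

First, map $\mathcal K_0$ isometrically into $H_0$. When $y_i$ is known, map $\mathcal K_i\ominus\mathcal K_{i-1}$ isometrically into $H_i\cap\{y_1,\dots,y_i\}^\perp$. Whatever choices are made later, $\iota^*y_i$ is already determined and lies in $\mathcal K_{i-1}$. By (4.15), the answer $\iota T\iota^*y_i$ is determined as well.

Thus the run is exactly the run of the method on $S=\iota T\iota^*$. Since $S^i=\iota T^i\iota^*$, the mapping $S$ is uniformly $k$-Lipschitzian, and it has a fixed point of norm at most $1$. Finally, $\iota^*\hat x\in\mathcal K_N$, so
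$$\|\hat x-S\hat x\|\ge\|\iota^*\hat x-T\iota^*\hat x\|\ge c\tau^4N^{-4\tau}.\qquad\square$$

The same construction gives information about fixed-point sets. For asymptotically nonexpansive mappings on $H$, these sets are convex. For uniformly Lipschitzian mappings of bounded closed convex sets with $k$ close to $1$, they are retracts [16]. Near $\pi/2$, they can be very rough.

**Corollary 4.1.** *For every $k<\pi/2$ sufficiently close to $\pi/2$, there is a uniformly $k$-Lipschitzian self-mapping of $\ell^2$ whose fixed-point set is homeomorphic to $\mathbf R$ and has Hausdorff dimension at least $c/(\pi/2-k)$.*

*Proof.* Apply Lemmas 4.1 and 4.2 with $d=1$, $J=\infty$, $V=I$, $\tau=(\frac\pi2-k)/(c_0c_1)$, and $\delta=c_1\tau$. The fixed points are exactly $(x(s,\beta),0)$, $s\in\mathbf R$.

Put $\chi=-\log_2(1-\tau)\le2\tau$. By (4.5),
$$\|x(s,\beta)-x(s',\beta)\|^2=|s-s'|^2+2\sum_{j\ge1}4^{-\chi j}\big(1-e^{-4^j|s-s'|^2}\big).$$
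For $|s-s'|\le1$, this is comparable to $|s-s'|^{2\chi}$, with constants depending on $\tau$. The Hausdorff dimension is therefore $1/\chi$. □

## 5. Conclusions

For uniformly $k$-Lipschitzian self-mappings of an infinite-dimensional Hilbert space with a fixed point within a given distance, a residual $\varepsilon$ can be guaranteed by polynomially many deterministic evaluations if and only if $k<\pi/2$. For $1\le k<\pi/2$, the optimal exponent is $1/(\pi/2-k)$ up to absolute constant factors. One algorithm attains this order without knowing $k$.

We have not determined the exact exponent, and our lower bounds do not cover randomized methods or spaces of fixed finite dimension. We also do not decide whether $\mathcal N_{\pi/2}(\varepsilon)$ is finite for every $\varepsilon>0$.
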